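# Computing proximal points of prox-regular lower-$\mathcal C^1$ functions below the convexification threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Hare and Sagastizábal showed how to compute a proximal point of a lower-$\mathcal C^2$ function from values and subgradients when the prox-parameter $R$ exceeds a multiple of the weak convexity constant $\rho$. The proximal subproblem is then locally convex. We give a deterministic method that does not need this convexity. We assume that the function is lower-$\mathcal C^1$ around the compact initial level set of the subproblem, that the proximal point is the only critical point in this set, and that the function is prox-regular there, for one subgradient, with a parameter $r<R$.

Let $\mu=R-r$ and let $K$ bound the subgradients of the subproblem. For lower-$\mathcal C^2$ functions with known constants, distance $\delta$ to the proximal point is reached in $O(K^2\mu^{-2}\delta^{-2}\log^2(2+\rho/\mu))$ black box calls, plus a start-up cost independent of $\delta$. Up to the logarithm, this matches the lower bound for deterministic methods on convex subproblems in high dimension. For lower-$\mathcal C^{1,\alpha}$ functions the logarithmic factor becomes $O(\log^2(1/\delta))$. For small $\delta$, unknown constants cost only further logarithmic factors.

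**Keywords** Nonconvex optimization, proximal point, prox-regular, lower-$\mathcal C^1$, black box complexity

**AMS Subject Classification** Primary: 90C26, 49J52; Secondary: 65K10, 90C60.

## 1 Introduction and motivation

The Moreau envelope and its proximal mapping underlie many methods of nonsmooth optimization. For a function $f$ on $\mathbb R^N$, a prox-center $x^0$ and a prox-parameter $R>0$, evaluating them means solving the subproblem

$$p_Rf(x^0):=\operatorname{argmin} h,\qquad h:=f+\tfrac R2|\cdot-x^0|^2. \tag{1}$$

Often $f$ is known only through a black box that returns a value and one subgradient. For convex $f$, the null steps of a bundle method solve (1) from this information [5].

For nonconvex $f$, the local theory of (1) rests on *prox-regularity* [20]. This is a subgradient inequality with a quadratic error of parameter $r$, imposed only near one point and one subgradient. The natural threshold in that theory is $R>r$.

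The computational theory asks for more. The main theorem of Hare and Sagastizábal [11, Thm. 16] assumes that, on a ball of radius $\varepsilon_0$ around $x^0$, the function $f$ is $K_0$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex. For algorithmic parameters $\Gamma>1$ and $\mathrm{TOL}_\mu>0$, it gives convergence, without a rate, when

$$R>4K_0/\varepsilon_0+3\Gamma\rho\quad\text{and}\quad R\ge \mathrm{TOL}_\mu+\Gamma\rho .$$

The gap between $r$ and $\rho$ can be arbitrarily large. For an exact penalty function, $\rho$ may grow with the penalty weight while $r$ stays fixed (Example 10). There may even be no finite $\rho$ (Example 11).

We close this gap for lower-$\mathcal C^1$ functions. Suppose that the initial level set of $h$ is compact and contains a single critical point $p$. Suppose also that $f$ is prox-regular at $p$ for $R(x^0-p)$ with parameter $r<R$. Put $\mu=R-r$, and let $K$ bound the subgradients of $h$ near the level set. For suitable inputs, Theorem 7 gives the following.

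- Our method converges to $p$ and has a rigorous stopping test.
- If $f$ is lower-$\mathcal C^2$, distance $\delta$ is reached after
$$O\!\left(\frac{K^2}{\mu^2\delta^2}\log^2\Big(2+\frac\rho\mu\Big)\right) \tag{2}$$
calls, plus a start-up cost that is polynomial in the constants and independent of $\delta$. Neither term involves $N$.
- If $f$ is lower-$\mathcal C^{1,\alpha}$ for a fixed $\alpha\in(0,1)$, the leading term has the same form with a factor $O(\log^2(1/\delta))$.

Subsection 1.1 compares these statements with earlier work, and Section 2 sets out the assumptions. Section 3 describes the affine models we need and shows that they certify accuracy. Section 4 builds them from the black box. Section 5 contains the algorithm, the main theorem, and a version that uses no problem constants. Section 6 gives examples and a lower bound.

### 1.1 Relation with past research on black box complexity

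When $R>\rho$, problem (1) is locally strongly convex. Its complexity is of order $K^2/((R-\rho)\delta)^2$ [17, 18]. Rates for convex bundle methods are given in [10], and the optimal order has recently been attained without knowledge of the constants [13, 16]. These results require $h$ to be convex.

When $r<R\le\rho$, one can treat $h$ as a general weakly convex function. The methods of Davis and Drusvyatskiy [8] and of Liao and Zheng [15] reach $\eta$-stationarity from an initial gap $\Delta$ in $O(\rho K^2\Delta/\eta^4)$ calls. Li and Pan [14] proved this order optimal for that class. Inserting $\Delta\approx\mu\delta^2$ and $\eta\approx\mu\delta$, as a restart scheme would, gives

$$\frac\rho\mu\cdot\frac{K^2}{\mu^2\delta^2}.$$

The improved rate under quadratic growth in [15] assumes that the growth constant exceeds the weak convexity constant. Thus (2) replaces the factor $\rho/\mu$ by a squared logarithm. We know of no earlier bound of this kind. We also know of none with the exponent $\delta^{-2}$, up to logarithms, for lower-$\mathcal C^{1,\alpha}$ functions under our assumptions. Subgradient-type methods for that class are studied in [12, 21].

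Other related results count outer steps or use more structure. Linear convergence of serious steps under an error bound is shown in [3], and local convergence of proximal steps without monotonicity in [19]. Davis and Jiang [9] obtain a nearly linear local rate under a smooth substructure, which we do not assume.

Several ingredients below are borrowed.

- The view that $h$ looks convex along its small subgradients is Rockafellar's variational convexity [22].
- Proximal steps with geometrically growing weights are used to produce small subgradients of convex functions by Allen-Zhu [1] and in [7]. A related multilevel idea reduces the bias of proximal estimates in [2].
- The norm penalty in Section 4 is that of the Pasch–Hausdorff envelope [23, Ex. 9.11].
- Lemma 5 is a standard conditional gradient estimate, cf. [4], and Theorem 4 uses the regret bound of [24].
- Alternating between descent and certification is common in level methods, see [13].

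The new point is that these tools turn the subgradients of a nonconvex $h$ into cuts that are valid, up to a controlled error, on a fixed neighbourhood of $p$.

## 2 Basic definitions and past results

### 2.1 Notions from Variational Analysis

We write $B(x,t)$ for the closed ball and $\partial$ for the limiting subdifferential. A point $u$ is *critical* for $h$ if $0\in\partial h(u)$. Logarithms are to base 2, and $C$ denotes a universal constant that may change from line to line. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

- A function $f$ that is continuous near $\bar x$ is *prox-regular* at $\bar x$ for $\bar g\in\partial f(\bar x)$, with parameter $r\ge0$, if
$$f(w)\ge f(u)+\langle g,w-u\rangle-\tfrac r2|w-u|^2 \tag{3}$$
for all $u,w$ near $\bar x$ and all $g\in\partial f(u)$ near $\bar g$.
- It is *prox-bounded with threshold below $R$* if $f+\frac{R'}2|\cdot|^2$ is bounded below for some $R'<R$. In that case $h$ has bounded level sets.
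- It is *lower-$\mathcal C^1$* on an open set $V$ if, near each point of $V$, $f=\max_{t\in T}f_t$ with $T$ compact and with $f_t(x)$ and $\nabla f_t(x)$ jointly continuous in $(t,x)$.
- It is *lower-$\mathcal C^{1,\alpha}$*, $0<\alpha\le1$, if moreover the gradients $\nabla f_t$ are $\alpha$-Hölder with a common constant [6]. Lower-$\mathcal C^2$ functions are lower-$\mathcal C^{1,1}$.

By [23, Thm. 10.31], a lower-$\mathcal C^1$ function is locally Lipschitz and satisfies
$$\partial f(u)=\operatorname{conv}\{\nabla f_t(u):f_t(u)=f(u)\}.$$
For locally Lipschitz functions we also use Fermat's rule, the inclusion $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$, and the fact that the subdifferential is locally bounded with closed graph [23, Ch. 8–10].

**Lemma 1** *Let $f$ be lower-$\mathcal C^1$ on $V$ and let $Q\subset V$ be compact. There are $\varepsilon_1>0$ and a modulus $\omega$ such that*
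$$f(w)\ge f(u)+\langle g,w-u\rangle-\omega(|w-u|)\,|w-u| \tag{4}$$
*whenever $u\in Q$, $g\in\partial f(u)$ and $|w-u|\le\varepsilon_1$. If $f$ is lower-$\mathcal C^{1,\alpha}$, one can take $\omega(t)=\rho t^\alpha$ for some $\rho\ge0$.*

*Proof.* Cover $Q$ by finitely many open balls such that $f$ has a max representation on each concentric closed ball of double radius. Let $\varepsilon_1$ be the smallest radius. Let $\omega$ be a common modulus of continuity for all the gradients $\nabla f_t$ on the doubled balls. The mean value theorem gives (4) when $g=\nabla f_t(u)$ with $t$ active at $u$. Convex combinations give the general case. □

### 2.2 The proximal subproblem

Let $z^0$ be the starting point, usually $z^0=x^0$. Our standing assumptions are:

- **(H1)** $f$ is lower-$\mathcal C^1$ on an open set $V\ni z^0$, and $S:=\{x\in V:h(x)\le h(z^0)\}$ is compact.
- **(H2)** $h$ has exactly one critical point $p$ in $S$.
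- **(H3)** $f$ is prox-regular at $p$ for $R(x^0-p)$ with parameter $r<R$.

A minimizer of $h$ on $S$ minimizes $h$ on $V$ and is therefore critical. Hence $p$ is the unique minimizer of $h$ on $V$. It follows that $p_Rf(x^0)=\{p\}$ whenever $p_Rf(x^0)$ is a nonempty subset of $V$, and in particular when $V=\mathbb R^N$. Any local method needs such a proviso, including that of [11]. Indeed, a deep and distant well changes neither the local constants nor the threshold of prox-boundedness.

The next result expresses the assumptions through constants.

**Proposition 2** *Assume (H1)–(H3) and let $0<\mu\le R-r$. There are $\varepsilon\in(0,1]$, numbers $0<v\le K$ and a modulus $\omega$ such that $U:=S+B(0,\varepsilon)\subset V$ and, for all $u\in U$ and $g\in\partial h(u)$:*

$$|g|\le K,\quad\text{and}\quad h(w)\ge h(u)+\langle g,w-u\rangle-\omega(|w-u|)|w-u|\ \text{ for } w\in U\cap B(u,\varepsilon); \tag{5a}$$

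$$\text{if }|g|\le v,\text{ then } |u-p|\le\varepsilon\ \text{ and }\ h(w)\ge h(u)+\langle g,w-u\rangle+\tfrac\mu2|w-u|^2\ \text{ for } w\in B(p,2\varepsilon). \tag{5b}$$

*If $f$ is lower-$\mathcal C^{1,\alpha}$ on $V$, one can take $\omega(t)=\rho t^\alpha$.*

*Proof.* We have $\partial h(u)=\partial f(u)+R(u-x^0)$. Adding the quadratic term to (3) gives $\varepsilon_2,v_2>0$ such that the last inequality in (5b) holds for all $u,w\in B(p,2\varepsilon_2)$ and all $g\in\partial h(u)$ with $|g|\le v_2$. Applying it in both directions shows that $p$ is the only critical point in that ball.

Let $Q\subset V$ be a compact neighbourhood of $S$, let $K>0$ bound $\partial h$ on $Q$, and take $\varepsilon_1$ and $\omega$ from Lemma 1. Inequality (4) passes from $f$ to $h$ because the quadratic term is convex.

The critical points in $Q$ other than $p$ form a compact set, which is disjoint from $S$ by (H2). Choose $\varepsilon\le\min\{1,\varepsilon_1,\varepsilon_2\}$ so small that $U$ lies in $Q$ and misses this set. Then (5a) holds.

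Suppose there were $u_n\in U$ with $|u_n-p|>\varepsilon$ and $g_n\in\partial h(u_n)$ with $g_n\to0$. A cluster point of $(u_n)$ would be a critical point in $U$ other than $p$, which is impossible. So (5b) holds for some $0<v\le\min\{v_2,K\}$. □

From now on $\mu,\varepsilon,K,v,\omega$ are any data with the properties in Proposition 2. Taking $(u,g)=(p,0)$ in (5b) gives

$$h(w)\ge h(p)+\tfrac\mu2|w-p|^2\quad\text{for all } w\in B(p,2\varepsilon). \tag{6}$$

## 3 Main idea and results

Condition (5b) concerns small subgradients only, and the black box may never return one. We therefore combine large subgradients, taken at points very close together, into an affine function with small slope. A true small subgradient then exists nearby, and (5b) carries the validity of the affine function from a tiny ball to all of $B(p,2\varepsilon)$.

Fix a center $z\in S$, an accuracy $\delta>0$ and a radius $D\in(0,\delta]$, and put

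$$\gamma:=\mu\delta/44 .$$

Let a slope $\theta$ and a second radius $s$ satisfy

$$24D\le\varepsilon,\qquad \gamma\le\theta\le v/3, \tag{7a}$$
$$0<s\le D,\qquad 6\,\omega(3s)\le\gamma. \tag{7b}$$

For $x\in B(z,D)$, we call an affine function $\ell$ a *cut at $x$* if there is a point $y\in B(z,16D)$ such that

$$|\nabla\ell|\le2\theta, \tag{8a}$$
$$\ell\le h+\gamma s/2\quad\text{on } B(y,s), \tag{8b}$$
$$\min\{\ell(x),\ell(y)\}\ge h(y)-\gamma s/32, \tag{8c}$$
$$h(y)>h(z)-\gamma D. \tag{8d}$$

**Lemma 3 (Validity of cuts)** *Assume (7) and let $\ell$ be a cut. Then $|z-p|\le2\varepsilon$ and*
$$\ell(w)\le h(w)+\gamma\,(|w-z|+18D)\quad\text{for all } w\in B(p,2\varepsilon). \tag{9}$$

*Proof.* Consider $F:=h-\ell+\gamma|\cdot-y|$ on $B(y,s)\subset B(z,17D)\subset U$. By (8c), $F(y)\le\gamma s/32$. By (8b), $F\ge\gamma s/2$ on the boundary sphere. So $F$ attains its minimum at an interior point $u$.

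Fermat's rule and the sum rule give $g\in\partial h(u)$ with $|g-\nabla\ell|\le\gamma$. Then $|g|\le2\theta+\gamma\le v$, and (5b) applies. First, $|z-p|\le17D+\varepsilon\le2\varepsilon$. Second, for $w\in B(p,2\varepsilon)$, using (8b) at $u$,

$$h(w)\ge h(u)+\langle g,w-u\rangle\ge\ell(w)-\gamma s/2-\gamma|w-u| .$$

Since $s\le D$ and $|w-u|\le|w-z|+17D$, we obtain (9). □

The slope error in (9) is $\gamma$, although the cut itself may have the much larger slope $2\theta$. This allows us to run a convex method on the cuts.

**Theorem 4 (Stopping criterion)** *Assume (7), and put $m:=\lceil4\theta^2/\gamma^2\rceil$ and $\eta:=\gamma D/(4\theta^2)$. Let $x_1=z$. For $t=1,\dots,m$, suppose that $\ell_t$ is a cut at $x_t$, and let $x_{t+1}$ be the projection of $x_t-\eta\nabla\ell_t$ onto $B(z,D)$. Then*
$$|z-p|\le\delta\quad\text{and}\quad h(z)-h(p)\le\mu\delta^2/2 .$$

*Proof.* For $w\in B(z,D)$, nonexpansiveness of the projection and (8a) give

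$$|x_{t+1}-w|^2\le|x_t-w|^2-2\eta\,(\ell_t(x_t)-\ell_t(w))+4\eta^2\theta^2 .$$

Summing over $t$,

$$\frac1m\sum_{t=1}^m(\ell_t(x_t)-\ell_t(w))\le\frac{D^2}{2\eta m}+2\eta\theta^2\le\gamma D .$$

By (8c) and (8d), $\ell_t(x_t)\ge h(z)-2\gamma D$. Hence the affine function $\varphi:=\frac1m\sum_t\ell_t$ satisfies $\varphi\ge h(z)-3\gamma D$ on $B(z,D)$.

Let $d:=|z-p|$ and $\beta:=D/\max\{D,d\}$. Then $\beta d\le D$, so $(1-\beta)z+\beta p\in B(z,D)$. Lemma 3, applied at $w=z$ and at $w=p$, yields

$$h(z)-3\gamma D\le(1-\beta)\varphi(z)+\beta\varphi(p)\le h(z)-\beta\,(h(z)-h(p))+19\gamma D .$$

Since $d\le2\varepsilon$, we may combine this with (6):

$$\tfrac\mu2d^2\le h(z)-h(p)\le22\gamma\max\{D,d\}=\tfrac\mu2\,\delta\max\{D,d\}.$$

As $D\le\delta$, this forces $d\le\delta$, and the bound on $h(z)-h(p)$ follows. □

## 4 Building the cuts

We first fix $\theta$ and $s$. Given $\gamma$ and $D$, let $J$ be the least positive integer for which

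$$\theta:=\max\{\gamma,\ 96J\omega(24D)\},\qquad s:=8D\,2^{-J}\theta/\gamma \tag{10}$$

satisfy (7b). Such a $J$ exists because $s\to0$ as $J\to\infty$.

The basic tool is a proximal step on an aggregated model. Let $H$ be a function on a ball $B=B(y,b)$. Suppose that a call at $u\in B$ supplies an affine function $l_u$ with $l_u(u)=H(u)$. For $\lambda,\tau>0$, put $q:=|\cdot-y|^2/(2\lambda)$.

The *model loop* starts at $w_1=y$. For $n=1,2,\dots$, it makes a call at $w_n$ and sets

$$L_n:=(1-t_n)L_{n-1}+t_n\,l_{w_n},\qquad t_n:=\frac2{n+1},\qquad w_{n+1}:=\operatorname*{argmin}_B\,(L_n+q).$$

Here $L_1=l_{w_1}$, and $w_{n+1}$ is the projection of $y-\lambda\nabla L_n$ onto $B$. Let $y^+$ minimize $H+q$ among $w_1,\dots,w_n$. The loop stops and returns $(y^+,L):=(y^+,L_n)$ as soon as

$$H(y^+)+q(y^+)\le\min_B\,(L+q)+\tau. \tag{11}$$

**Lemma 5** *If $|\nabla l_u|\le G$ for all $u\in B$, the model loop makes at most $\max\{1,\,2\lambda(G+b/\lambda)^2/\tau\}$ calls. No convexity of $H$ is needed.*

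*Proof.* Put $G':=G+b/\lambda$ and $M_n:=\min_B(L_n+q)$. For $w\in B$,

$$(l_{w_n}+q)(w)\ge(H+q)(w_n)-G'|w-w_n|+\frac{|w-w_n|^2}{2\lambda}.$$

For $n\ge2$, strong convexity also gives $(L_{n-1}+q)(w)\ge M_{n-1}+|w-w_n|^2/(2\lambda)$. Combining the two inequalities and minimizing over $|w-w_n|$, we get

$$M_n\ge(1-t_n)M_{n-1}+t_n(H+q)(w_n)-\lambda t_n^2G'^2/2,$$

where the first term is absent for $n=1$.

Define the averages $A_n:=(1-t_n)A_{n-1}+t_n(H+q)(w_n)$. The gaps $E_n:=A_n-M_n$ satisfy $E_n\le(1-t_n)E_{n-1}+\lambda t_n^2G'^2/2$. Since $\frac{n-1}n+\frac1{n+1}\le1$, induction gives $E_n\le2\lambda G'^2/(n+1)$. Finally $(H+q)(y^+)\le A_n$, so (11) holds once $n+1\ge2\lambda G'^2/\tau$. □

**Procedure Cut$(x)$.** Given $x\in B(z,D)$, let $H:=h+\theta|\cdot-x|$. From the black box subgradient $g(u)\in\partial h(u)$ form

$$l_u(w):=h(u)+\langle g(u),w-u\rangle+\theta\langle e(u),w-x\rangle,$$

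where $e(u):=(u-x)/|u-x|$ for $u\ne x$ and $e(x):=0$. Set $y_0:=z$. For $j=0,\dots,J$, run the model loop on $B_j:=B(y_j,b_j)$ with

$$b_j:=8D\,2^{-j},\qquad\lambda_j:=b_j/\theta,\qquad\tau_j:=\theta b_j/(32J),$$

and denote its output by $(y_{j+1},L^j)$.

If any queried point $u$ satisfies $h(u)\le h(z)-\gamma D$, stop at once and return $u$ as a *descent point*. Otherwise write the last model as

$$L^J=\ell+\theta\langle e,\cdot-x\rangle,\qquad |e|\le1,$$

where $\ell$ is the corresponding convex combination of the linearizations of $h$, and return $\ell$.

**Proposition 6** *Let $z\in S$, let $J,\theta,s$ be given by (10), and suppose that $24D\le\varepsilon$ and $3\theta\le v$. Then Cut$(x)$ makes at most $512J^2K^2/\theta^2$ calls, all in $B(z,16D)$. It returns either a descent point or a cut at $x$.*

*Proof.* **[Part I: number of calls]** Since $\sum_jb_j\le16D$, every $B_j$ lies in $B(z,16D)\subset U$. Lemma 5 applies with $G=K+\theta$ and $b_j/\lambda_j=\theta$. As $\theta\le K/3$, each loop makes at most $64J(K+2\theta)^2/\theta^2\le256JK^2/\theta^2$ calls. There are $J+1\le2J$ loops.

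From here on, assume that no descent point is found.

**[Part II: the slopes stay small]** Let $a_j:=\nabla L^j$ and $q_j:=|\cdot-y_j|^2/(2\lambda_j)$. We show that $|a_j|\le\theta$ for all $j\le J$.

A point $w\in U\cap B(y_j,2b_j)$ is within $3b_j\le24D\le\varepsilon$ of every point queried in loop $j$. By (5a), (10) and the inequality $\langle e(u),w-x\rangle\le|w-x|$,

$$L^j(w)\le H(w)+3b_j\,\omega(24D)\le H(w)+\tau_j . \tag{12}$$

Evaluating the function minimized in (11) at $y_{j+1}$ gives

$$L^j(y_{j+1})\ge H(y_{j+1})-\tau_j . \tag{13}$$

For $\sigma\ge0$ let $\psi(\sigma):=\max_{0\le t\le\theta}(t\sigma-t^2/2)$. Then $\psi(\sigma)=\sigma^2/2$ for $\sigma\le\theta$, and $\psi(\sigma)>\theta^2/2$ for $\sigma>\theta$. Because $b_j=\lambda_j\theta$,

$$\min_{B_j}(L^j+q_j)=L^j(y_j)-\lambda_j\psi(|a_j|).$$

Together with (11), and (12) at $w=y_j$, this gives

$$\lambda_j\psi(|a_j|)\le H(y_j)-H(y_{j+1})-q_j(y_{j+1})+2\tau_j . \tag{14}$$

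Note that $\tau_j/\lambda_j=\theta^2/(32J)$ for every $j$.

Consider $j=0$. Since $y_1$ is not a descent point and $|z-x|\le D$, we have $H(y_0)-H(y_1)\le\gamma D+\theta D\le2\theta D$. With $\lambda_0=8D/\theta$, inequality (14) yields

$$\psi(|a_0|)\le\frac{\theta^2}4+\frac{2\theta^2}{32J}.$$

Now let $j\ge1$. We have $|y_{j+1}-y_{j-1}|\le2b_{j-1}$, so (12) and (13) for the index $j-1$ give

$$H(y_{j+1})\ge L^{j-1}(y_{j+1})-\tau_{j-1}\ge H(y_j)+\langle a_{j-1},y_{j+1}-y_j\rangle-2\tau_{j-1}.$$

Moreover $\langle a_{j-1},y_{j+1}-y_j\rangle+q_j(y_{j+1})\ge-\lambda_j|a_{j-1}|^2/2$ and $\tau_{j-1}=2\tau_j$. Substituting in (14),

$$\psi(|a_j|)\le\frac{|a_{j-1}|^2}2+\frac{6\theta^2}{32J}.$$

It follows by induction that, for $j=0,\dots,J$,

$$\psi(|a_j|)\le\frac{\theta^2}4+\frac{(2+6j)\,\theta^2}{32J}\le\frac{\theta^2}2 .$$

Indeed, at each step this bound forces $|a_j|\le\theta$, and hence $|a_j|^2/2=\psi(|a_j|)$, which is what the next step needs.

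**[Part III: the output is a cut]** Take $y:=y_{J+1}$. By (10), $s=\theta b_J/\gamma\ge b_J$ and $\tau_J\le\gamma s/32$.

Condition (8a) holds because $|\nabla\ell|\le|a_J|+\theta\le2\theta$.

Each point of $B(y,s)\subset U$ is within $2b_J+s\le3s$ of all points queried in the last loop. So (5a) and (7b) give $\ell\le h+3s\,\omega(3s)\le h+\gamma s/2$ on that ball, which is (8b).

By (13), $L^J(y)-\theta|y-x|\ge h(y)-\tau_J$. The left side is at most $\ell(y)$ because $|e|\le1$. It is also at most $L^J(x)=\ell(x)$ because $|a_J|\le\theta$. This proves (8c).

Finally, (8d) holds because $y$ was queried and is not a descent point. □

Theorem 4 uses about $\theta^2/\gamma^2$ cuts, and each costs about $J^2K^2/\theta^2$ calls. The slope $\theta$, which has to be large enough to absorb the nonconvexity, cancels from the product. This is why $\omega$ enters the leading cost only through $J$.

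## 5 Algorithmic implementation

### 5.1 The algorithm

**Algorithm 1 (CutProx)** The data are $x^0$, $R$, a starting point $z^0$ and the black box.

**Step 0 (Initialization)** Choose $\mu>0$, a modulus $\omega$, an initial accuracy $\delta_0>0$ and a tolerance $\mathrm{TOL}\ge0$. Put $\delta_k:=2^{-k}\delta_0$ and $\gamma_k:=\mu\delta_k/44$, and choose radii $D_k\in(0,\delta_k]$. Set $z:=z^0$ and $k:=0$.

**Step 1 (Parameters)** Compute $J_k,\theta_k,s_k$ from (10) with $(\gamma,D)=(\gamma_k,D_k)$. Define $m$ and $\eta$ as in Theorem 4.

**Step 2 (Descent or cuts)** Set $x_1:=z$. For $t=1,\dots,m$, run Cut$(x_t)$.

- If it returns a descent point, replace $z$ by that point and restart Step 2.
- If it returns $\ell_t$, let $x_{t+1}$ be the projection of $x_t-\eta\nabla\ell_t$ onto $B(z,D_k)$.

**Step 3 (Stopping criterion)** Output $p_k:=z$. If $\delta_k\le\mathrm{TOL}$, stop. Otherwise increase $k$ by 1 and go to Step 1.

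The method does not use $K$, and it performs $O(N)$ arithmetic operations per call. The input $\mu$ plays the role of $\mathrm{TOL}_\mu$ in [11].

**Theorem 7 (Convergence and complexity for $R>r$)** *Assume (H1)–(H3), let $0<\mu\le R-r$, and let $\varepsilon,K,v,\omega$ be as in Proposition 2. Put $\Delta:=h(z^0)-h(p)$. Run Algorithm 1 with this $\mu$ and $\omega$ and with $\mathrm{TOL}=0$. If*
$$24D_k\le\varepsilon\quad\text{and}\quad3\theta_k\le v\quad\text{for all }k, \tag{15}$$
*then every $p_k$ is produced after finitely many calls, and*
$$|p_k-p|\le\delta_k,\qquad0\le h(p_k)-h(p)\le\mu\delta_k^2/2 .$$
*Moreover:*

*(i) For any modulus $\omega$, condition (15) holds if $\delta_0\le\min\{\varepsilon/24,\,14v/\mu\}$ and the radii satisfy $288\,\omega(24D_k)\le\gamma_k$.*

*(ii) Let $\omega(t)=\rho t^\alpha$ with $0<\alpha\le1$, let $D_k=\delta_k$, and put $\kappa(\delta):=2+\rho\delta^{\alpha-1}/\mu$. Then (15) holds for all sufficiently small $\delta_0$. When it holds, $p_k$ is produced within*
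$$\frac C{\alpha^2}\left(\frac{K^2}{\mu^2\delta_k^2}\log^2\kappa(\delta_k)+\frac{K^2\Delta}{\mu^3\delta_0^4}\log^2\kappa(\delta_0)\right) \tag{16}$$
*calls. For $\alpha=1$ we have $\kappa=2+\rho/\mu$, and it suffices that*
$$\delta_0\le\min\Big\{\frac{\varepsilon}{24},\ \frac{v}{C(\mu+\rho)\log\kappa}\Big\}.$$

*Proof.* **[Part I: convergence]** Suppose that $z\in S$. By Proposition 6, a descent point lies in $B(z,16D_k)\subset V$. Its value is smaller than $h(z)$, so it belongs to $S$. Hence all centers lie in $S$, and Proposition 6 applies throughout.

Call one execution of Step 2, up to a restart or to completion, a *pass*. Since $m\le5\theta_k^2/\gamma_k^2$, a pass makes at most

$$\frac{5\theta_k^2}{\gamma_k^2}\cdot\frac{512J_k^2K^2}{\theta_k^2}\le\frac{CJ_k^2K^2}{\mu^2\delta_k^2} \tag{17}$$

calls. Each restart lowers $h(z)$ by at least $\gamma_kD_k$, and $h\ge h(p)$ on $S$. So some pass is completed, and Theorem 4 gives the stated bounds for $p_k$.

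For $k=0$ there are at most $1+\Delta/(\gamma_0D_0)$ passes. For $k\ge1$ the initial gap is at most $\mu\delta_{k-1}^2/2=2\mu\delta_k^2$, so there are at most $1+88\delta_k/D_k$ passes.

**[Part II: item (i)]** With $J=3$, formula (10) gives $\theta=\gamma_k$ and $s=D_k$, and (7b) holds. Hence $J_k\le3$ and $\theta_k=\gamma_k$. The bound on $\delta_0$ then implies (15).

**[Part III: item (ii)]** Let $D=\delta$ and $\kappa=\kappa(\delta)$. Since $\rho\delta^\alpha\le44\gamma\kappa$, the quantities in (10) satisfy, for every $J\ge1$,

$$\theta/\gamma\le CJ\kappa,\qquad s/\delta\le CJ\kappa\,2^{-J},\qquad6\,\omega(3s)\le792\,\gamma\kappa\,(s/\delta)^\alpha .$$

Thus (7b) holds as soon as $CJ\kappa2^{-J}\le(792\kappa)^{-1/\alpha}$. Using $J2^{-J}\le2^{1-J/2}$ and $\kappa\ge2$, we obtain

$$J_k\le\frac C\alpha\log\kappa(\delta_k),\qquad\theta_k\le\frac C\alpha\,(\mu\delta_k+\rho\delta_k^\alpha)\log\kappa(\delta_k). \tag{18}$$

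The bound on $\theta_k$ tends to zero with $\delta_k$. This proves (15) for small $\delta_0$, and gives the explicit condition for $\alpha=1$.

By Part I, there are at most $1+44\Delta/(\mu\delta_0^2)$ passes for $k=0$ and at most 89 for each later index. The function $\kappa$ is nonincreasing, and $\sum_{i\le k}\delta_i^{-2}\le\frac43\delta_k^{-2}$. Summing (17) and using (18) gives (16). □

The second term in (16) is the start-up cost. Through $\delta_0$ it can depend polynomially on $\rho$. The logarithmic dependence is claimed only for the term that grows as $\delta_k\to0$.

### 5.2 Unknown constants

Theorem 7 uses valid values of $\mu$, $\omega$ and $\delta_0$. In the Hölder classes, the standard device of interleaving guesses removes this need, although the stopping test is lost.

For each triple $(i,j,l)$ of positive integers, put $A:=2^i$ and start a run of Algorithm 1 from $z^0$ with

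$$\hat\mu:=2^{-j}R,\qquad\hat\omega(t):=2^A\hat\mu\,t^{1/l},\qquad\delta_0:=4^{-Al},\qquad D_k:=\delta_k,\qquad\mathrm{TOL}:=0 .$$

In round $n=1,2,\dots$, each run for which $(ijl)^2$ divides $n$ makes one call. A run is dropped if it queries a point outside $V$ at which the black box gives no answer. The *record* is the queried point with the least value of $h$.

**Corollary 8 (No problem constants)** *Assume (H1)–(H3) with $f$ lower-$\mathcal C^{1,\alpha}$ on $V$. Let $f$ be lsc and prox-bounded with threshold below $R$, and suppose that $p_Rf(x^0)=\{p\}$. Take $\mu=R-r$ and $\omega(t)=\rho t^\alpha$ in Proposition 2, and put*
$$\Lambda:=\log\Big(2+\frac{\rho+R}\mu+\frac R{\alpha^2v}+\frac1\varepsilon\Big).$$
*Let $\chi=0$ if $\alpha=1$ and $\chi=1$ otherwise. For all sufficiently small $\delta$, the record is within $\delta$ of $p$ once the total number of calls reaches*
$$\frac{C\Lambda^3}{\alpha^4}\Big(\Lambda+\chi\log\frac1\delta\Big)^2\frac{K^2}{\mu^2\delta^2}.$$

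*Proof.* Take $l=\lceil1/\alpha\rceil$, and take the least $j\ge1$ with $\hat\mu\le\mu$. Then $l\le2/\alpha$, $\hat\mu\ge\mu/2$ and $j\le C\Lambda$.

In such a run, $2^A\le\delta_k^{-1/(2l)}$ for all $k$. Its function $\hat\kappa(\delta)=2+2^A\delta^{1/l-1}$ therefore satisfies $\hat\kappa(\delta_k)\le3/\delta_k$. By (18),

$$\theta_k\le ClR\,\delta_k^{1/(2l)}\log(3/\delta_k)\le Cl^2R\,\delta_k^{1/(4l)}\le Cl^2R\,2^{-A/2}.$$

Hence there is an $i$ with $A\le C\Lambda$ for which (15) holds and $2^A\hat\mu\ge\rho$. The last inequality gives $\hat\omega\ge\omega$ on $[0,1]$. Since $\varepsilon\le1$, conditions (5) hold with $\hat\mu$ and $\hat\omega$, and Theorem 7(ii) applies to this run.

For small $\delta$, choose $k$ with $\delta/2<\delta_k\le\delta$. The first term of (16) then dominates the second. So, within

$$C\alpha^{-2}\big(\Lambda+\chi\log(1/\delta)\big)^2K^2/(\mu\delta)^2$$

of its own calls, the run queries a point where $h\le h(p)+\mu\delta^2/2$.

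The first $n$ rounds use at most $(\pi^2/6)^3n\le5n$ calls in total, of which $\lfloor n/(ijl)^2\rfloor$ go to this run. Since $i^2\le C\Lambda$, we have $(ijl)^2\le C\Lambda^3/\alpha^2$. After the stated number of calls, the record $u$ therefore satisfies $h(u)\le h(p)+\mu\delta^2/2$.

The function $h$ is lsc, has bounded level sets, and has the unique minimizer $p$. For small $\delta$ it follows that $u\in B(p,2\varepsilon)$, and (6) gives $|u-p|\le\delta$. □

## 6 Examples and a lower bound

### 6.1 Scope of the assumptions

**Example 9 (Starting at the prox-center)** In both cases below, $z^0=x^0$.

(a) Suppose that $f$ is $K_0$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex on $B(x^0,\varepsilon_0)$, and let $R>\max\{\rho,2K_0/\varepsilon_0\}$. Take for $V$ the interior of this ball. Then $f$ is lower-$\mathcal C^2$ on $V$ by [23, Thm. 10.33]. Also $S\subset B(x^0,2K_0/R)$, and $h$ is strongly convex on $V$. So (H1)–(H3) hold with $r=\rho$. In particular, every instance of [11, Thm. 16] is covered, and $\mu=\mathrm{TOL}_\mu$ is admissible.

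(b) Suppose that $f$ is lower-$\mathcal C^1$ near $\bar x$ and prox-regular at $\bar x$ for $0$ with parameter $r<R$. Then (H1)–(H3) hold for all $x^0$ close enough to $\bar x$.

To see this, let $V$ be the open ball of radius $b$ around $\bar x$, with $b$ so small that (3) holds on its closure for all $|g|\le3Rb$. For $x^0\in V$, a critical point $u\in V$ of $h$ corresponds to the subgradient $g=R(x^0-u)$ of $f$, and $|g|<2Rb$. So (3) gives prox-regularity at $u$ for $g$, and it shows that there is at most one such point. On the boundary of $V$,

$$h\ge f(\bar x)-\tfrac r2b^2+\tfrac R2(b-|x^0-\bar x|)^2>f(x^0)=h(x^0)$$

when $x^0$ is close to $\bar x$. Hence $S$ is compact and contains a critical point.

**Example 10 (Exact penalty)** Let $f(x)=M\big||x|^2-1\big|+\xi(x)$, where $M>0$ and $\xi$ is convex and $G$-Lipschitz with $G>0$. Let $z^0=x^0$ with $|x^0|=1$, and let $R\ge8G$. We claim that (H1)–(H3) hold with $V=\mathbb R^N$ and $r=5G$, whatever the value of $M$.

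Every $u\in S$ satisfies $|u-x^0|\le2G/R\le1/4$. At any point $u$, each $g\in\partial f(u)$ has the form $2tu+g'$ with

$$g'\in\partial\xi(u),\qquad |t|\le M,\qquad t(|u|^2-1)=M\big||u|^2-1\big| .$$

Therefore $f(w)\ge f(u)+\langle g,w-u\rangle+t|w-u|^2$ for all $w$, and $2|t||u|\le|g|+G$.

At a critical point of $h$ in $S$ we have $|g|\le2G$ and $|u|\ge3/4$, so $2|t|\le4G$. Such a point is thus the unique global minimizer of $h$. For nearby pairs $(u,g)$ we have $2|t|\le5G$, which proves the claim.

By contrast, if $\xi$ is affine, the weak convexity constant near $x^0$ is $2M$, and [11, Thm. 16] requires $R>6M$. For $8G\le R<2M$, the point $p$ lies on the unit sphere and $h$ is nonconvex on every ball around $p$.

**Example 11 (Outside lower-$\mathcal C^2$)** For $0<\alpha<1$, let

$$f(x_1,x_2)=|x_2|\max\{1,\ 2-|x_1|^{1+\alpha}\}.$$

On the strip $|x_1|<1$, the function $f$ is the maximum of the two functions $\pm x_2(2-|x_1|^{1+\alpha})$, so it is lower-$\mathcal C^{1,\alpha}$ there. It is not lower-$\mathcal C^2$ near $0$, because for $x_2\ne0$ no quadratic term convexifies $-|x_2||x_1|^{1+\alpha}$ near $x_1=0$.

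In the strip, subgradients of norm less than 1 occur only where $x_2=0$, and they have the form $(0,t)$. Since $f(w)\ge|w_2|\ge tw_2$, the function is prox-regular at $0$ for $0$ with $r=0$. By Example 9(b), Theorem 7(ii) applies for every $R>0$ and all $x^0$ close enough to $0$.

### 6.2 Limits to further improvement

The condition $R>r$ cannot be weakened in general. For $f=-\frac r2|\cdot|^2$ with $r>0$ and $x^0=0$, every point is proximal when $R=r$, and none is when $R<r$.

The leading term of (16) is optimal up to its logarithmic factor. This follows from the classical construction of [17, 18], which we restate for distances.

**Proposition 12** *Let $0\le r<R$, $\mu=R-r$, $K>0$, $n\ge1$ and $N\ge3n+1$. For every deterministic method that makes $n$ calls, there is an instance with $x^0=z^0=0$ and $V=\mathbb R^N$ that satisfies (H1)–(H3), and (5) with $\omega=0$, on which the output is at distance at least $K/(8\mu\sqrt n)$ from $p$.*

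*Proof.* Put $G=K/4$. For orthonormal vectors $u_1,\dots,u_{2n}$, let

$$f(x)=G\max_i\langle u_i,x\rangle-\tfrac r2|x|^2,$$

and let the black box use the least active index. Then $h$ is $\mu$-strongly convex, $p=-\frac G{2n\mu}\sum_iu_i$, and $S\subset B(0,2G/\mu)$. The assumptions hold with $\varepsilon=\min\{1,G/\mu\}$ and $v=\mu\varepsilon$.

For $t\le n$, choose $u_t$ orthogonal to the first $t$ queries and to the earlier $u_i$. Choose $u_{n+1},\dots,u_{2n}$ orthogonal to all queries, to the output, and to the earlier $u_i$. This is consistent, because the answer to query $t$ then depends only on $u_1,\dots,u_t$. The components of $p$ along $u_{n+1},\dots,u_{2n}$ show that the error is at least $G/(2\mu\sqrt n)$. □

**Remark 13** We do not know whether the factor $\log^2(2+\rho/\mu)$ in (2) can be reduced or removed. The numerical constants were chosen to keep the proofs short, and the method has not been tested numerically.
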